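# A sharp curvature bound for the first-order effect of perturbations on resolvent iterations in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** Sunthrayuth and Kumam proved that an implicit and an explicit resolvent scheme converge to the projection $P_\Omega u$ onto the solution set whenever their anchors converge to $u$. We determine how far this stability extends to first order, in mean square over a nondegenerate Gaussian anchor in a separable Hilbert space. The response of either scheme to a perturbation in a direction $h$ is compared with $P_\Omega'(u)h$; in the explicit scheme, a perturbation that changes with the step is assumed to vary slowly. Over all problems with solution set $\Omega$, the worst upper limit of the mean-square error is exactly $\mathbb E\langle P_\Omega'h,h-P_\Omega'h\rangle$. No method that converges to the projection, is uniformly Lipschitz in the anchor and is continuous in the data does better. Under a linear error bound, the error of the implicit scheme with parameter $t$ vanishes for perturbations much larger than $\sqrt t$. One such problem, whose solution set is a Euclidean ball, has the full worst-case error for all perturbations of size $o(\sqrt t)$. The same threshold holds for the explicit scheme with constant step size and slowly varying anchor weights.

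**Keywords :** Maximal monotone operator; Nonexpansive mapping; Perturbation; Metric projection; Sensitivity; Lower bound

**Mathematics Subject Classification :** 47H05; 47H09; 47J25; 49J40; 90C31

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space and $\alpha>0$ is fixed. We write $P_K$ for the metric projection onto a closed convex set $K$, $F(S)$ for the fixed point set of $S$, and $J_\lambda^B=(I+\lambda B)^{-1}$.

**Definition 1.1.** A *problem* consists of a closed convex set $C\subset H$, a nonexpansive mapping $S:C\to C$, a maximal monotone operator $B$ with domain in $C$, and a mapping $A:C\to H$ with
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
Its *solution set* $\Omega=F(S)\cap(A+B)^{-1}0$, which is closed and convex, is required to be nonempty.

In 1967, Browder [1] and Halpern [2] obtained strong convergence to a fixed point by pulling each step towards an anchor. Takahashi, Takahashi and Toyoda [3] applied this device to the problems above. Sunthrayuth and Kumam [4] then let the anchor move. They studied the implicit scheme
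$$x_t=SJ_\lambda^B\big(tu_t+(1-t)x_t-\lambda Ax_t\big),\qquad 0<\lambda<2\alpha,\quad 0<t<1-\tfrac{\lambda}{2\alpha},\tag{1.1}$$
and the explicit scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{\lambda_n}^B\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n\big),\qquad x_1\in C.\tag{1.2}$$
Here $\alpha_n,\beta_n\in(0,1)$, and we always assume their conditions:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\inf\beta_n\le\sup\beta_n<1$;
- (C3) $\inf\lambda_n>0$, $\sup\lambda_n/(1-\alpha_n)<2\alpha$ and $\lambda_{n+1}-\lambda_n\to0$.

**Theorem SK** ([4, Theorems 3.1 and 3.2]). *For every problem, $x_t\to P_\Omega u$ if $u_t\to u$ as $t\to0^+$, and $x_n\to P_\Omega u$ if $u_n\to u$.*

Let $X_t(u)$ and $Y_n(u)$ be the outputs of (1.1) and (1.2) for the constant anchor $u$, with $x_1$ fixed. By Theorem SK, the perturbation $u_t=u+\varepsilon_th$ with $\varepsilon_t\to0$ moves the output by $o(1)$. The natural improvement is the first-order law
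$$x_t=X_t(u)+\varepsilon_tP_\Omega'(u)h+o(\varepsilon_t),\tag{1.3}$$
together with its analogue for (1.2). Its infinitesimal form says that differentiating the scheme computes the derivative of the selected solution.

Convergence of differentiated iterations was studied by Gilbert [5] for smooth mappings, by Bolte, Pauwels and Vaiter [6] for nonsmooth ones, and by Mehmood and Ochs [7] for time-varying ones. Their convergence theorems assume a contraction property at a locally unique fixed point. In (1.1) and (1.2) the contraction factor tends to $1$, and solutions need not be isolated. For Halpern's iteration, Pethick [8, Theorem 4.3] recently showed that the iterates are nonexpansive in the anchor. This bounds the response but does not identify it.

In this paper we find the exact worst-case error in (1.3), in mean square over a nondegenerate Gaussian anchor. It is a curvature integral of $\Omega$. Theorems 3.1 and 3.2 give the upper bound for every problem; step-dependent perturbations of (1.2) are assumed to vary slowly. Theorem 3.4 gives the matching lower bound, already for smooth convex minimization, and for every method that converges to the projection, is uniformly Lipschitz in the anchor and is continuous in the data. Thus (1.3) holds in mean square for all problems with solution set $\Omega$ exactly when $P_\Omega'$ is almost everywhere an orthogonal projection.

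Good conditioning does not remove the obstruction. Theorems 3.7 and 3.8 show that under a linear error bound the critical perturbation size is $\sqrt t$, with a Euclidean ball as the extremal solution set. For (1.2) it is $\sqrt{\alpha_n}$, provided that $\lambda_n$ is constant and $\alpha_n$ varies slowly.

Three classical ideas enter the proofs. Weak convergence to extreme values improves to strong convergence (Visintin [9]). Baire category produces extremal derivatives (Cellina [10]). Facets of width $\sqrt t$ approximate a smooth convex body to order $t$ (Dudley [11]).

## 2 Preliminaries

Fix a nondegenerate Gaussian measure $\mu$ on $H$, with arbitrary mean, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu;H)$.

**Lemma 2.1** ([12]). *Every Lipschitz mapping $F:H\to H$ is Gâteaux differentiable $\mu$-almost everywhere.*

For $h\in H$ put
$$D_\varepsilon F(u)=\frac{F(u+\varepsilon h)-F(u)}{\varepsilon}\quad(\varepsilon>0),\qquad D_0F(u)=F'(u)h.$$
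We also write $Q(u)=P_\Omega'(u)$ and $\rho(u)=\operatorname{dist}(u,\Omega)$.

**Definition 2.2.** The *response error* of $F$ at scale $\varepsilon\ge0$ and the *curvature defect* of $\Omega$ are
$$\mathcal E_\varepsilon(F)=\|D_\varepsilon F-Qh\|_\mu^2,\qquad \Delta_\Omega(h)=\int\langle Qh,h-Qh\rangle\,d\mu .$$

Since $P_\Omega$ is a firmly nonexpansive gradient, $Q(u)$ is self-adjoint and $0\le Q-Q^2\le\frac14I$. Testing on a countable dense set of directions shows that $\Delta_\Omega\equiv0$ exactly when $Q(u)$ is an orthogonal projection for almost every $u$.

For the closed unit ball, with $\hat u=u/\|u\|$, direct differentiation gives
$$\Delta_\Omega(h)=\int_{\|u\|>1}\frac{\|u\|-1}{\|u\|^2}\big(\|h\|^2-\langle h,\hat u\rangle^2\big)\,d\mu(u).\tag{2.1}$$
This is positive if $\dim H\ge2$ and $h\ne0$. More generally, outside a $C^2$ convex body in $\mathbb R^d$, the tangential eigenvalues of $Q-Q^2$ are $\rho\kappa_i/(1+\rho\kappa_i)^2$, where the $\kappa_i$ are the principal curvatures at $P_\Omega u$.

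A closed convex set $K$ is *polyhedric* if, for every $u$, the point $p=P_Ku$ and the cone $R=\bigcup_{s>0}s(K-p)$ satisfy
$$\overline{R\cap(u-p)^\perp}=\overline R\cap(u-p)^\perp .$$
Finite intersections of closed half-spaces are polyhedric, because $R$ is then closed.

**Lemma 2.3** ([13, 14]). *If $K$ is polyhedric, the one-sided derivative of $P_K$ at $u$ in the direction $h$ is the projection of $h$ onto the cone $\overline R\cap(u-p)^\perp$. In particular, $\langle D_0P_K,h-D_0P_K\rangle=0$ almost everywhere.*

**Lemma 2.4.** *Let $F_i:H\to H$ be $L$-Lipschitz and converge pointwise to $F$, and let $0\le\varepsilon_i\to0$. Then $\xi_i=D_{\varepsilon_i}F_i$ converges weakly to $D_0F$ in $L^2(\mu;H)$. If $F=P_\Omega$ and $q=\int\langle Qh,h\rangle\,d\mu$, then*
$$\mathcal E_{\varepsilon_i}(F_i)=\Delta_\Omega(h)+\|\xi_i\|_\mu^2-q+o(1)=\Delta_\Omega(h)-\int\langle\xi_i,h-\xi_i\rangle\,d\mu+o(1).\tag{2.2}$$

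*Proof.* Both $\xi_i$ and $D_0F$ are $L$-Lipschitz in $h$. We may therefore assume that $h$ is a finite combination of eigenvectors of the covariance of $\mu$. Then $\mu$ has absolutely continuous conditional measures on the lines parallel to $h$.

On such a line, $p_i(s)=F_i(v+sh)$ converges locally uniformly to $p(s)=F(v+sh)$. The integral of $\xi_i$ over $[a,b]$ is the mean of $p_i$ over $[b,b+\varepsilon_i]$ minus its mean over $[a,a+\varepsilon_i]$, where the means are point values if $\varepsilon_i=0$. It therefore tends to $p(b)-p(a)=\int_a^bp'$. The $\xi_i$ are uniformly bounded and step functions are dense in $L^1(\mathbb R;H)$, so convergence holds against every integrable function on the line. Dominated convergence over the lines gives the weak convergence. Expanding the square gives (2.2). ∎

Put $\gamma_n=(1-\beta_n)\alpha_n$, which is comparable to $\alpha_n$ by (C2). We call a positive sequence $\{s_n\}$ *slow* if
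$$s_{n+1}/s_n=1+o(\alpha_n).$$
If $\alpha_n=(n+1)^{-\theta}$ with $0<\theta<1$, then $\{\alpha_n\}$ and all powers of $n$ are slow. The next lemma is a weighted form of a standard one [15].

**Lemma 2.5.** *Let $\{s_n\}$ be slow, let $a_n,b_n\ge0$, and suppose that $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_ns_n$ for large $n$. Then $\limsup a_n/s_n\le\limsup b_n$.*

*Proof.* Let $L>\limsup b_n$. For large $n$ we have $Ls_{n+1}\ge(1-\gamma_n)Ls_n+\gamma_nb_ns_n$ and $(1-\gamma_n)s_n/s_{n+1}\le1-\gamma_n/2$. Hence
$$(a_{n+1}/s_{n+1}-L)^+\le(1-\gamma_n/2)(a_n/s_n-L)^+ .$$
The claim follows from $\sum\gamma_n=\infty$. ∎

**Lemma 2.6.** *Let $0<t<1$, $0<\lambda\le2\alpha(1-t)$ and $T(x,u)=SJ_\lambda^B(tu+(1-t)x-\lambda Ax)$. Let $M\ge2\alpha/(2\alpha-\lambda)$. For $x,x'\in C$ and $u,u'\in H$, put $\delta=x-x'$ and $k=u-u'$. Then*
$$\|T(x,u)-T(x',u')\|\le(1-t)\|\delta\|+t\|k\|,\tag{2.3}$$
$$\|T(x,u)-T(x',u')\|^2\le\|\delta\|^2+2t\langle k-\delta,\delta\rangle+Mt^2\|k-\delta\|^2.\tag{2.4}$$

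*Proof.* The mappings $SJ_\lambda^B$ and $I-\frac{\lambda}{1-t}A$ are nonexpansive, which gives (2.3). With $w=t(k-\delta)$ and $a=Ax-Ax'$, the left side of (2.4) is at most
$$\|\delta+w-\lambda a\|^2\le\|\delta\|^2+2\langle w,\delta\rangle+\|w\|^2-\lambda(2\alpha-\lambda)\|a\|^2+2\lambda\|a\|\|w\|.$$
The last two terms add up to at most $\frac{\lambda}{2\alpha-\lambda}\|w\|^2$. ∎

By (C3), one constant $M$ serves all steps of (1.2). By (2.3), $X_t$ and $Y_n$ are nonexpansive, and the $n$th step of (1.2) is a $(1-\gamma_n)$-contraction in $x_n$.

## 3 Main Results

### 3.1 The implicit iteration scheme

If $u_t=u+\varepsilon_th$ with $\varepsilon_t>0$, then $(x_t-X_t(u))/\varepsilon_t=D_{\varepsilon_t}X_t(u)$. So $\mathcal E_{\varepsilon_t}(X_t)$ is the normalized mean-square error in (1.3).

**Theorem 3.1.** *For every problem, every $h\in H$ and all $0\le\varepsilon_t\to0$,*
$$\limsup_{t\to0^+}\mathcal E_{\varepsilon_t}(X_t)\le\Delta_\Omega(h).$$

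*Proof.* Apply (2.4) to the fixed points for the anchors $u+\varepsilon h$ and $u$. Since $\xi=D_\varepsilon X_t(u)$ has norm at most $\|h\|$, we get
$$\langle\xi,h-\xi\rangle\ge-2Mt\|h\|^2.$$
Letting $\varepsilon\to0$ extends this to $\varepsilon=0$ almost everywhere. Theorem SK and (2.2) now give the claim. ∎

### 3.2 The explicit iteration scheme

**Theorem 3.2.** *For every problem, every $h\in H$ and all $0\le\varepsilon_n\to0$,*
$$\limsup_{n\to\infty}\mathcal E_{\varepsilon_n}(Y_n)\le\Delta_\Omega(h).$$
*If $\{\varepsilon_n\}$ is slow and $\{x_n\}$ is generated by (1.2) with $u_n=u+\varepsilon_nh$, then*
$$\sup_{u\in H}\Big\|\frac{x_n-Y_n(u)}{\varepsilon_n}-D_{\varepsilon_n}Y_n(u)\Big\|\to0.\tag{3.1}$$

*Proof.* First, we fix $\varepsilon\ge0$ and put $\xi_n^\varepsilon=D_\varepsilon Y_n$. Convexity of $\|\cdot\|^2$ and (2.4) give, almost everywhere,
$$\|\xi^\varepsilon_{n+1}\|^2\le(1-2\gamma_n)\|\xi^\varepsilon_n\|^2+2\gamma_n\big(\langle h,\xi_n^\varepsilon\rangle+2M\alpha_n\|h\|^2\big).\tag{3.2}$$
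By Theorem SK, Lemma 2.4 applies along all sequences $n_i\to\infty$ and $\varepsilon_i\to0$. So for each $\eta>0$ there are $N$ and $\bar\varepsilon>0$ such that, for $n\ge N$ and $0\le\varepsilon\le\bar\varepsilon$, we have $2\gamma_n\le1$ and the last bracket in (3.2) has integral at most $q+\eta$. Integrating (3.2) and iterating gives
$$\|\xi_n^\varepsilon\|_\mu^2\le q+\eta+\|h\|^2\prod_{j=N}^{n-1}(1-2\gamma_j),\qquad n\ge N,\quad 0\le\varepsilon\le\bar\varepsilon .$$
Hence $\limsup\|\xi_n^{\varepsilon_n}\|_\mu^2\le q$, and (2.2) proves the first assertion.

Next, let $a_n=\sup_u\|x_n-Y_n(u+\varepsilon_nh)\|$, so that $a_1=0$. The $n$th step is a contraction and $Y_{n+1}$ is nonexpansive, so
$$a_{n+1}\le(1-\gamma_n)a_n+|\varepsilon_{n+1}-\varepsilon_n|\,\|h\|=(1-\gamma_n)a_n+o(\gamma_n\varepsilon_n).$$
Lemma 2.5 gives $a_n=o(\varepsilon_n)$, which is (3.1). ∎

By (3.1), all limits of $\mathcal E_{\varepsilon_n}(Y_n)$ found below also describe the response of (1.2) to slow perturbations.

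### 3.3 A lower bound for all stable methods

Let $\mathcal F$ be the class of convex $C^\infty$ functions on $H$ that have a minimizer and a $\frac1\alpha$-Lipschitz gradient. By the Baillon–Haddad theorem [16], such a gradient satisfies the inequality in Definition 1.1. So each $f\in\mathcal F$ defines a problem
$$C=H,\qquad S=I,\qquad B=0,\qquad A=\nabla f,$$
with solution set $\operatorname{argmin}f$.

**Definition 3.3.** A *stable method* assigns to each $f\in\mathcal F$ a sequence of mappings $\Phi_n^f:H\to H$ such that:

- (M1) $\Phi_n^f(u)\to P_{\operatorname{argmin}f}\,u$ for every $u$;
- (M2) the mappings $\Phi_n^f$ have a common Lipschitz constant $L$;
- (M3) for fixed $n$ and $u$, $\Phi_n^{f_i}(u)\to\Phi_n^f(u)$ whenever $f_i\to f$ and $\nabla f_i\to\nabla f$ uniformly on bounded sets.

**Theorem 3.4.** *Let $\Omega\subset H$ be nonempty, closed and convex, let $\Phi$ be a stable method, and let $0\le\varepsilon_n\to0$. Then there is $f\in\mathcal F$ with $\operatorname{argmin}f=\Omega$ such that*
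$$\limsup_{n\to\infty}\mathcal E_{\varepsilon_n}(\Phi_n^f)\ge\Delta_\Omega(h)\qquad\text{for every }h\in H.$$

*Proof.* First, we construct a compact family of problems. By separability,
$$\Omega=\bigcap_{j\ge1}H_j,\qquad H_j=\{x:\langle v_j,x\rangle\le b_j\},\quad\|v_j\|\le1,$$
where $H_j=H$ is allowed. Let $\psi$ be the $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\psi''(s)=\alpha^{-1}e^{-s-1/s}$ for $s>0$. All its derivatives of positive order are bounded. For $c$ in the compact metrizable space $\Sigma=[0,1]^{\mathbb N}$, put
$$f_c(x)=\sum_{j\ge1}2^{-j}c_j\,\psi(\langle v_j,x\rangle-b_j).$$
Since $\langle v_j,x\rangle-b_j\le\rho(x)$, this series and its derivatives converge uniformly on bounded sets, uniformly in $c$. Thus $f_c\in\mathcal F$, the dependence on $c$ is continuous in the sense of (M3), and
$$\operatorname{argmin}f_c=\bigcap_{c_j>0}H_j .$$

Write $e_n(c,h)=\mathcal E_{\varepsilon_n}(\Phi_n^{f_c})$, where $Q$ always refers to the given set $\Omega$. This function is lower semicontinuous in $c$. For $\varepsilon_n>0$ this follows from dominated convergence. For $\varepsilon_n=0$ it follows from Lemma 2.4 and weak lower semicontinuity of the norm.

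Next, we consider the polyhedra $K_k=H_1\cap\dots\cap H_k$. For $l>k$,
$$\|P_{K_l}u-P_{K_k}u\|^2\le\operatorname{dist}(u,K_l)^2-\operatorname{dist}(u,K_k)^2 .$$
These distances increase and are bounded by $\rho(u)$, so $P_{K_k}u\to P_\Omega u$. Lemma 2.3 and (2.2) give
$$\mathcal E_0(P_{K_k})\to\Delta_\Omega(h).\tag{3.3}$$
If $c_j>0$ exactly for $j\le k$, then (M1), (M2) and Lemma 2.4 show that $D_{\varepsilon_n}\Phi_n^{f_c}$ converges weakly to $D_0P_{K_k}$. Hence
$$\liminf_{n\to\infty}e_n(c,h)\ge\mathcal E_0(P_{K_k}).\tag{3.4}$$

Finally, we apply Baire's theorem. Let $\{h_i\}$ be dense in $H$ and define the open sets
$$G_{m,i}=\{c\in\Sigma:\ e_n(c,h_i)>\Delta_\Omega(h_i)-1/m\ \text{ for some }n\ge m\}.$$
For all large $k$, a given nonempty open subset of $\Sigma$ contains a point with $c_j>0$ exactly for $j\le k$. So (3.3) and (3.4) show that $G_{m,i}$ is dense. The sets $\{c:c_j>0\}$ are also open and dense.

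Choose $c$ in the intersection of all these sets. Then $\operatorname{argmin}f_c=\Omega$, and the assertion holds for each $h_i$. It extends to all $h$, because $\sqrt{e_n(c,\cdot)}$ is $(L+1)$-Lipschitz and $\Delta_\Omega$ is continuous. ∎

**Corollary 3.5.** *Fix a nonempty closed convex set $\Omega$, the parameters of both schemes, and nonnegative scales $\varepsilon_t\to0$ and $\varepsilon_n\to0$. For every $h$,*
$$\max\ \limsup_{t\to0^+}\mathcal E_{\varepsilon_t}(X_t)=\max\ \limsup_{n\to\infty}\mathcal E_{\varepsilon_n}(Y_n)=\Delta_\Omega(h),$$
*where the maxima are over all problems with solution set $\Omega$ (and with $x_1\in C$ in the second). In particular, for either scheme, the error tends to zero for all these problems and all $h$ if and only if $P_\Omega'(u)$ is an orthogonal projection for $\mu$-almost every $u$.*

*Proof.* It suffices to show that $\{Y_n\}$ and $\{X_{t_n}\}$, for any $t_n\to0^+$, are stable methods. We already know (M1) and (M2). If $f$ is replaced by $\tilde f$, the contraction property gives
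$$\|\tilde X_t-X_t\|\le\tfrac\lambda t\|(\nabla\tilde f-\nabla f)(X_t)\|,\qquad \|\tilde Y_{n+1}-Y_{n+1}\|\le\|\tilde Y_n-Y_n\|+\lambda_n\|(\nabla\tilde f-\nabla f)(Y_n)\|.$$
These inequalities imply (M3). ∎

**Remark 3.6.** Convergence in mean cannot be replaced by convergence almost everywhere, even for $\Omega=\{0\}\subset\mathbb R$. Take $S=I$, $B=0$, $A(0)=0$ and $A'(x)=\alpha^{-1}e^{-1/x^2}\sin^2(\pi/x)$. Then
$$X_t'(u)=\frac{t}{t+\lambda A'(X_t(u))}.$$
For $u\ne0$, the point $X_t(u)\neq0$ tends to $0$ continuously, so it passes through infinitely many zeros of $A'$. Thus $\limsup_{t\to0^+}X_t'(u)=1$, whereas $Q=0$.

### 3.4 The critical size of perturbations under an error bound

The function in Theorem 3.4 may be badly conditioned, and its error may be large only along a subsequence. We now consider problems with a linear error bound: for some $\kappa\ge1$,
$$\rho(x)\le\kappa\|x-T_0x\|\quad(x\in C),\qquad T_0=SJ_\lambda^B(I-\lambda A).\tag{3.5}$$
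For the explicit scheme we assume in this subsection that
$$\lambda_n=\lambda\quad\text{and}\quad\{\alpha_n\}\text{ is slow}.\tag{3.6}$$
The first theorem follows from a convergence rate of a familiar type (compare [17]). The second shows that it is sharp.

**Theorem 3.7.** *Assume (3.5). If $\varepsilon_t\to0$ and $\varepsilon_t/\sqrt t\to\infty$, then $\mathcal E_{\varepsilon_t}(X_t)\to0$. If (3.6) holds, $\varepsilon_n\to0$ and $\varepsilon_n/\sqrt{\alpha_n}\to\infty$, then $\mathcal E_{\varepsilon_n}(Y_n)\to0$.*

*Proof.* Put $p=P_\Omega u$. Then $T(p,p)=p$, and for all $x$,
$$\langle u-p,x-p\rangle\le\langle u-p,x-P_\Omega x\rangle\le\rho(u)\rho(x).$$
For $x=X_t(u)$ we have $\|u-x\|\le2\rho(u)$ and $\|x-T_0x\|\le t\|u-x\|$. So $\rho(x)\le2\kappa t\rho(u)$, and (2.4) with $x'=u'=p$ gives
$$\|X_t(u)-P_\Omega u\|^2\le2(\kappa+M)\,t\,\rho(u)^2.\tag{3.7}$$

Next, let $y_n=Y_n(u)$ and $G_n=\beta_nI+(1-\beta_n)T_0$. The following estimates are uniform for $u$ in a bounded set. By (C2) and (3.5), there is $\theta<1$ with
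$$\rho(G_nx)^2\le\rho(x)^2-\beta_n(1-\beta_n)\|x-T_0x\|^2\le\theta^2\rho(x)^2.$$
Since $\|y_{n+1}-G_ny_n\|\le\alpha_n\|u-y_n\|$, we get $\rho(y_{n+1})\le\theta\rho(y_n)+O(\alpha_n)$. As $\alpha_{n+1}/\alpha_n\to1$, it follows that $\rho(y_n)=O(\alpha_n)$. Now (2.4) gives
$$\|y_{n+1}-p\|^2\le(1-\gamma_n)\|y_n-p\|^2+O(\gamma_n\alpha_n),$$
and Lemma 2.5 yields $\|y_n-p\|=O(\sqrt{\alpha_n})$.

For both schemes, the difference quotients therefore differ from those of $P_\Omega$ by $o(1)$ at every $u$. Lemma 2.1 and dominated convergence finish the argument. ∎

Let now $H=\mathbb R^d$ with $d\ge2$. For each $r\in\{2^k:k\in\mathbb Z\}$, choose a maximal subset $N_r$ of the unit sphere whose points have mutual distances at least $\frac12\min\{1,\sqrt r\}$. Define
$$\ell_{r,\nu}(x)=r(\langle\nu,x\rangle-1)-\frac{r^2}{2},\qquad g(x)=\sup_{r}\ \max_{\nu\in N_r}\ell_{r,\nu}(x).\tag{3.8}$$

**Theorem 3.8.** *The problem $C=\mathbb R^d$, $S=I$, $A=0$, $B=\partial g$ satisfies (3.5), and its solution set $\Omega$ is the closed unit ball. For every $h\ne0$ and all $0\le\varepsilon_t=o(\sqrt t)$,*
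$$\lim_{t\to0^+}\mathcal E_{\varepsilon_t}(X_t)=\Delta_\Omega(h)>0.$$
*If (3.6) holds and $0\le\varepsilon_n=o(\sqrt{\alpha_n})$, then also $\lim_{n\to\infty}\mathcal E_{\varepsilon_n}(Y_n)=\Delta_\Omega(h)$.*

*Proof.* First, we describe $g$. Let $\Omega$ be the unit ball. Clearly $g=0$ on $\Omega$. For $x\notin\Omega$ and $\rho=\rho(x)$,
$$\ell_{r,\nu}(x)=r\rho-\frac{r^2}2-\frac r2(1+\rho)\|\nu-\hat x\|^2.\tag{3.9}$$
Choose $r\in[\rho/2,\rho]$ and $\nu\in N_r$ with $\|\nu-\hat x\|^2\le\frac14\min\{1,r\}$. Since $(1+\rho)\min\{1,r\}\le2\rho$, we get $\ell_{r,\nu}(x)\ge\frac34r\rho-\frac12r^2\ge\rho^2/4$. Thus
$$\rho^2/4\le g\le\rho^2/2.$$
By (3.9), every pair with $\ell_{r,\nu}(x)\ge\rho^2/4$ satisfies
$$\rho/4\le r\le2\rho,\qquad\|\nu-\hat x\|^2\le2\rho.\tag{3.10}$$
So outside $\Omega$ the function $g$ is locally a maximum of finitely many affine functions. If $\mathcal I(x)$ is the set of pairs attaining $g(x)$, then
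$$\partial g(x)=\operatorname{conv}\{r\nu:(r,\nu)\in\mathcal I(x)\}.$$
For $w\in\partial g(x)$ we also have $g(x)\le\langle w,x-\hat x\rangle$, while $\partial g=\{0\}$ on $\Omega$. Consequently
$$\rho(x)/4\le\|w\|\le2\rho(x)\qquad(x\in\mathbb R^d,\ w\in\partial g(x)).\tag{3.11}$$
Hence $\Omega$ is the solution set. Applying (3.11) at $J_\lambda^Bx$ gives (3.5) with $\kappa=1+4/\lambda$.

Next, we describe $X_t$. The point $x=X_t(u)$ is characterized by
$$t(u-x)\in\lambda\,\partial g(x).\tag{3.12}$$
So $X_t$ is the identity on $\Omega$ and maps the complement of $\Omega$ into itself. We divide this complement into *cells*, on each of which $\mathcal I(X_t(u))$ is a fixed set.

Let $u,u'$ lie in one cell and have images $x,x'$. Every point of $[x,x']$ has the same set $\mathcal I$, so (3.12) is preserved under convex combinations. Thus cells are convex and $X_t$ is affine on each of them. Moreover, $\langle r\nu,x-x'\rangle=g(x)-g(x')$ for every $(r,\nu)\in\mathcal I$. By (3.12),
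$$\langle x-x',(u-x)-(u'-x')\rangle=0.\tag{3.13}$$

Next, we count cells. Fix $R>1$ and put $W_R=\{u:1/R\le\rho(u)\le R\}$. Below, $t$ is small and the implied constants may depend on $R$. By (3.7), $\|X_t(u)-\hat u\|=O(\sqrt t)$ on $W_R$. Then (3.11) and (3.12) show that $\rho(X_t(u))$ lies between two positive multiples of $t$.

By (3.10), each pair in $\mathcal I(X_t(u))$ has $r$ comparable to $t$ and $\|\nu-\hat u\|=O(\sqrt t)$. There are $O(1)$ such dyadic values of $r$. For each of them, a ball of radius $O(\sqrt t)$ contains $O(1)$ points of $N_r$. This proves:

$(\ast)$ *A subset of $W_R$ whose image under $u\mapsto\hat u$ has diameter at most $\sqrt t$ meets $O(1)$ cells.*

The part of any line that lies in $W_R$ therefore meets $O(t^{-1/2})$ cells, and each cell meets the line in an interval. By Fubini's theorem, the set of $u\in W_R$ for which $u+\varepsilon h$ leaves the cell of $u$ has Lebesgue measure $O(\varepsilon/\sqrt t)$. For the other $u\in W_R$, (3.13) shows that $\xi=D_\varepsilon X_t(u)$ satisfies
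$$\langle\xi,h-\xi\rangle=0.$$
For $\varepsilon=0$ this equality holds almost everywhere on $W_R$. It also holds at each interior point of $\Omega$ once $\varepsilon$ is small.

Since $R$ is arbitrary, $\langle\xi,h-\xi\rangle\to0$ boundedly in $\mu$-measure as $t\to0$ and $\varepsilon/\sqrt t\to0$. By (2.2),
$$\mathcal E_\varepsilon(X_t)\to\Delta_\Omega(h)\quad\text{and}\quad\|D_\varepsilon X_t\|_\mu^2\to q\qquad(t\to0,\ \varepsilon/\sqrt t\to0).\tag{3.14}$$
Together with (2.1), this proves the first assertion.

Next, we show that the explicit scheme follows the implicit one to within $o(\sqrt{\alpha_n})$ in mean. Put $V=\Omega\cup W_R$, and let $s=(1+\eta)t$ with $|\eta|\le\frac12$. We claim that
$$\int_V\|X_s(u)-X_t(u)\|\,du=O(|\eta|\sqrt t).\tag{3.15}$$
The integrand vanishes on $\Omega$. For $u\in W_R$, (3.12) gives $X_s(u)=X_t\big(u+\eta(u-X_s(u))\big)$. By (3.7), this differs by $O(|\eta|\sqrt t)$ from $X_t(v)$, where $v=u+\eta(u-\hat u)$.

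The point $v$ lies in $W_{2R}$ on the ray through $u$, at distance at most $R|\eta|$ from $u$. By $(\ast)$, $X_t$ has $O(1)$ affine pieces on the part of this ray in $W_{2R}$. Its values there lie within $O(\sqrt t)$ of $\hat u$, so its total variation there is $O(\sqrt t)$. The integral of $\|X_t(v)-X_t(u)\|$ along the ray is at most $2R|\eta|$ times this variation. Integration in polar coordinates gives (3.15).

Put $a_n=\int_V\|Y_n-X_{\alpha_n}\|\,du$. The $n$th step of (1.2) is a $(1-\gamma_n)$-contraction with fixed point $X_{\alpha_n}(u)$. So (3.6) and (3.15) give
$$a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n\sqrt{\alpha_n}).$$
Since $\{\sqrt{\alpha_n}\}$ is slow, Lemma 2.5 yields $a_n=o(\sqrt{\alpha_n})$.

Finally, we pass through an intermediate scale. Choose $\sigma_n>0$ with $a_n=o(\sigma_n)$ and $\sigma_n=o(\sqrt{\alpha_n})$. By rounding up, we may assume that $\sigma_n$ is an integer multiple of $\varepsilon_n$ whenever $\varepsilon_n>0$. Then $D_{\sigma_n}Y_n-D_{\sigma_n}X_{\alpha_n}\to0$ in $L^1$ on compact subsets of the interior of $V$. Both quotients are bounded by $\|h\|$, so (3.14) gives
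$$\liminf_{n\to\infty}\|D_{\sigma_n}Y_n\|_\mu^2\ge q-\|h\|^2\mu(\mathbb R^d\setminus V).$$
The function $D_{\sigma_n}Y_n$ is an average of translates of $D_{\varepsilon_n}Y_n$ by vectors of length at most $\sigma_n\|h\|$. Jensen's inequality and the $L^1$-continuity of translations of the Gaussian density give
$$\|D_{\sigma_n}Y_n\|_\mu^2\le\|D_{\varepsilon_n}Y_n\|_\mu^2+o(1).$$
Letting $R\to\infty$, we obtain $\liminf\|D_{\varepsilon_n}Y_n\|_\mu^2\ge q$. The second assertion follows from (2.2) and Theorem 3.2. ∎

## 4 Some applications

### 4.1 Application to variational inequalities

If $B$ is the normal cone operator of $C$, then $J_\lambda^B=P_C$, and $(A+B)^{-1}0$ is the set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$
Lemma 2.3 and Theorems 3.1 and 3.2 give the following refinement of [4, Theorems 4.2 and 4.3].

**Theorem 4.1.** *Suppose that $\Omega=F(S)\cap VI(C,A)$ is nonempty and polyhedric. Let $\varepsilon_t\to0$ be positive and let $\varepsilon_n\to0$ be slow. Run (1.1) and (1.2), with $P_C$ as the resolvent, using $u_t=u+\varepsilon_th$ and $u_n=u+\varepsilon_nh$. Then, in $L^2(\mu;H)$,*
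$$x_t=X_t(u)+\varepsilon_tP_\Omega'(u)h+o(\varepsilon_t),\qquad x_n=Y_n(u)+\varepsilon_nP_\Omega'(u)h+o(\varepsilon_n).$$

No differentiability of $A$ or $S$ and no rate of convergence is needed. For example, let $C\subset\mathbb R^d$ be a polyhedron, let $S=I$, and suppose that $A=L^{\mathsf T}\circ G\circ L$ with $L$ linear and $G$ strictly monotone. Adding the inequalities for two solutions shows that they have the same image under $L$. Hence $\Omega=\{x\in C:Lx=Lx^*\}$ for any solution $x^*$. This set is a polyhedron, so the theorem applies.

### 4.2 Application to equilibrium problems

For $g$ as in (3.8), the bifunction $\Theta(x,y)=g(y)-g(x)$ on $\mathbb R^d$, $d\ge2$, satisfies conditions (A1)–(A4) of [4]. Its equilibrium points form the unit ball $\Omega$, and its resolvent $T_\lambda$ is $J_\lambda^{\partial g}$. We take $A=0$, so that $\alpha$ may be chosen as large as (C3) requires. Theorems 3.7 and 3.8, together with (3.1), give a sharp transition for power perturbations.

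**Theorem 4.2.** *Let $\alpha_n=(n+1)^{-\theta}$ with $0<\theta<1$, let $\{\beta_n\}$ satisfy (C2), and let $\lambda>0$, $\omega>0$ and $h\neq0$. For the bifunction above, define*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_\lambda\big(\alpha_n(u+n^{-\omega}h)+(1-\alpha_n)x_n\big).$$
*Then*
$$\lim_{n\to\infty}\big\|n^\omega(x_n-Y_n(u))-P_\Omega'(u)h\big\|_\mu^2=\begin{cases}0,&\omega<\theta/2,\\ \Delta_\Omega(h),&\omega>\theta/2,\end{cases}$$
*where $\Delta_\Omega(h)>0$ is given by (2.1).*
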